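\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mR{\mathbb R}
\def\mO{\mathcal O}
\def\mE{\mathcal E}
\def\mP{\mathcal P}
\def\mF{\mathcal F}
\def\mG{\mathcal G}
\def\mI{\mathcal I}
\def\mL{\mathcal L}
\def\ols{\mathrm{ols}}
\def\RE{\mathrm{RE}}
\def\KL{\mathrm{KL}}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\numberwithin{equation}{section}

\begin{document}

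\begin{center}
{\bf\Large A Subsequence Law for Memory-Limited Least Squares with Shuffled, Random and Adaptively Selected Minibatches}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How much can be gained by changing the order in which a dataset is read? We study this question for computing the least squares estimator from $N$ observations in dimension $p$, where $p/N\to\rho\in(0,1)$ and the whitened covariates and the errors have independent entries satisfying a transport inequality. We allow any algorithm that keeps $o(p^2)$ bits, reads small minibatches for a fixed number of epochs, and revises its reading order from the data a bounded number of times. Its relative squared error is asymptotically at least $E\rho^L$, where $L$ is the length of the longest initial part of a random index sequence that occurs as a subsequence of the realized order. With known covariance, a linear method started at the true parameter attains this bound. For normal covariates and a data-independent order, it does so up to a constant factor from any start at bounded distance. The bound is smallest for fixed minibatches, so neither reshuffling nor adaptive selection can lower it. As $\rho\to1$, its decay exponents for fixed, shuffled and random minibatches approach the ratio $2:(e-1):1$.
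\end{abstract}
\textbf{KEYWORDS:} Adaptive Sampling, Fixed Minibatch, Memory Lower Bound, Momentum Method, Shuffled Minibatch

\newpage

\csection{INTRODUCTION}

When a dataset is kept on a hard drive, an estimation algorithm makes two decisions at every step. It selects the observations to load, and it chooses what to retain from them. The first decision is the sampling scheme and the second is the update rule. If the dimension $p$ is large, a $p\times p$ matrix cannot be retained, and the same observations must be loaded repeatedly. The order in which they return then affects the accuracy that can be reached.

Gao et al.\ (2021) examined this issue for linear regression under the momentum update of Polyak (1964). With the dimension and the number of minibatches held fixed, they showed that fixed minibatches preserve the accelerated rate, and that the limit approaches the ordinary least squares (OLS) estimator as the learning rate decreases. In their simulations, fixed minibatches were best, shuffled minibatches second, and randomly drawn minibatches last. They left diverging dimension and other update rules for future work. Related results are available for momentum with independent minibatches (Bollapragada et al., 2022; Garg and Derezi\'nski, 2026) and for shuffled gradient methods (Safran and Shamir, 2020; Shaw and Whalley, 2025). Other authors choose the order from the data, by importance sampling (Katharopoulos and Fleuret, 2018) or by balancing gradients (Lu et al., 2022). All of these studies concern particular update rules. They cannot tell whether a sampling scheme is inferior in itself or has merely been paired with an unsuitable update.

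To separate the two decisions, one needs lower bounds that hold for all update rules. Oracle bounds, such as those of Woodworth and Srebro (2016) and the exact full-batch bounds of Celentano et al.\ (2020), restrict how the data may be used. Memory bounds do not. For a single pass over nearly noiseless Gaussian data, Sharan et al.\ (2019) proved that subquadratic memory increases the required sample size, and OpenAI (2026a) obtained the order $p\log(1/\epsilon)$ in the noiseless case; see also Dagan et al.\ (2019). For parity learning, Lyu et al.\ (2023) allowed several passes in the same order. Sharan et al.\ (2019) also asked about the situation considered here, in which $O(p)$ observations are stored and the algorithm pays each time it loads one. Two difficulties arise. Minibatches from different epochs overlap, so the data no longer split into conditionally independent blocks. In addition, the choice of a minibatch can itself carry as much information as the estimator.

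In this article, we resolve both difficulties when the number of epochs and the number of data-dependent revisions of the order are bounded. The answer is combinatorial. Draw indices $i_1,i_2,\dots$ uniformly at random, and let $L$ be the largest $l$ such that $i_1,\dots,i_l$ appear, in this order, among the indices that the algorithm has read. Suppose that $p/N\to\rho\in(0,1)$, that the design has independent entries after whitening, and that each minibatch is a small fraction of the data. Then no algorithm with $o(p^2)$ bits of memory has relative squared error below $E\rho^L$, where the expectation is over the random indices only. The precise assumptions are in Section 2.1.

Our contributions are as follows. First, we prove this bound for arbitrarily overlapping minibatches, which may be selected from the data. To our knowledge, no earlier memory lower bound for regression covers either feature. Second, we show that the bound is sharp for every reading order, in the sense of Theorem 2. For fixed minibatches, the matching algorithm is a momentum method with a lag of one epoch. Last, we show that fixed minibatches minimize the bound over all orders, and we evaluate it for the three schemes of Gao et al.\ (2021). The ranking that they observed for one update rule reappears as a ranking of the limits of all update rules.

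The article proceeds as follows. Section 2 describes the model and states the results. Section 3 evaluates the resulting convergence factors, and Section 4 discusses the remaining questions. The theorems are proved in Appendix A, using two lemmas proved in Appendix B.

\csection{A SUBSEQUENCE LAW FOR MINIBATCH ALGORITHMS}

\csubsection{The Model and the Algorithms}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\KL$ and $W_2$ denote relative entropy and the quadratic Wasserstein distance. Consider
\begin{equation}
Y_i=X_i^\top\theta_0+\varepsilon_i,\qquad 1\le i\le N,
\end{equation}
where $X_i\in\mR^p$ has a positive definite covariance matrix $\Sigma$ and $\varepsilon_i$ has variance $\sigma^2>0$. Put $\|v\|_\Sigma^2=v^\top\Sigma v$. All limits are taken as $p\to\infty$ under the following condition.

\medskip
\noindent\textbf{Condition (C).} We have $p/N\to\rho\in(0,1)$. The entries of the vectors $\Sigma^{-1/2}X_i$ and the variables $\varepsilon_i/\sigma$ are mutually independent. The former have one fixed law and the latter have another. Each of these two laws $\mu$ has mean $0$ and variance $1$, and satisfies the transport inequality $W_2^2(\nu,\mu)\le c_0\KL(\nu\|\mu)$ for all laws $\nu$ and some constant $c_0$.
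\medskip

Normal and uniform laws satisfy this inequality. Let $\wh\theta_\ols$ be the OLS estimator. Its statistical error $\|\wh\theta_\ols-\theta_0\|_\Sigma^2$ converges in probability to $\sigma^2\rho/(1-\rho)$. We measure the numerical error of an output $\wh\theta$ on this scale, and define its relative error by
\[
\RE(\wh\theta)=\frac{\|\wh\theta-\wh\theta_\ols\|_\Sigma^2}{\sigma^2\rho/(1-\rho)}.
\]

A \emph{minibatch algorithm} with $t$ epochs, minibatch size $n$, memory $s$ and $J$ phases operates as follows. It has a state of $s$ bits, initially constant, and free access to a random seed independent of the data. It takes at most $tN/n$ steps, which are divided in advance into $J$ consecutive phases. At the start of a phase, it lists the minibatches for all steps of that phase. Each is an arbitrary set of $n$ indices. The list is a function of the current state and the seed, and is not charged to the memory. At each step, the algorithm loads the next minibatch. It then replaces its state by any measurable function of the old state, the loaded observations, the list, the step number and the seed. The output is a function of the final state and the seed. Computation within a step is unrestricted.

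Fixed, shuffled and random minibatches all have $J=1$, for every $n$ including $n=1$. A scheme that reorders the data a bounded number of times per epoch, using stored losses or gradients, has bounded $J$. If $N/n$ is bounded, as in Gao et al.\ (2021), then every single minibatch may be selected adaptively. The update rule can be any finite-precision implementation of a momentum, Adam or limited-memory quasi-Newton method, among others.

The \emph{schedule} $\mO$ is the sequence of all indices read, with each minibatch written in any order. It has length at most $tN$ and may depend on the data. Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,N\}$, and independent of everything else. Define
\begin{equation}
L=\max\{l\ge0:(i_1,\dots,i_l)\text{ is a subsequence of }\mO\},\qquad
\mE(\mO)=E(\rho^L\mid\mO).
\end{equation}
The terms of a subsequence need not be adjacent.

\csubsection{The Lower Bound}

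Our main result states that $\mE(\mO)$ limits every update rule.

\begin{theorem}
{\sc (Subsequence Law)} Assume Condition (C), and fix $t>0$ and $\epsilon>0$. There is a constant $M_0$, depending only on $t$, $\epsilon$, $\rho$ and the two laws in Condition (C), with the following property. Every sequence of minibatch algorithms with $t$ epochs, $n\le N/M_0$, $s=o(p^2)$ and $J=O(1)$ satisfies
\[
P\big\{\RE(\wh\theta)\ge\mE(\mO)-\epsilon\big\}\to1 .
\]
This holds for every $\theta_0$ and $\Sigma$, even if both are known to the algorithm.
\end{theorem}

Appendix A.1 contains the proof. The bound depends on the sampling scheme only through the realized schedule. An algorithm may select observations because they have large residuals, but the resulting limit is the same as if it had written down that schedule in advance. Some restriction on memory is necessary, since the $O(p^2)$ entries of the sample moment matrices can be accumulated in one epoch.

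The formula has a simple explanation. The OLS estimator can be expanded as a sum over paths $(i_1,\dots,i_l)$ of observations, and the paths of length $l$ have total squared size proportional to $\rho^l$. The term of a path can be computed by passing a vector from $i_1$ to $i_2$, then to $i_3$, and so on. We prove that the remaining terms, whose paths are not subsequences of the schedule, are nearly orthogonal to anything that the algorithm can output.

The proof draws on several earlier ideas. Path expansions of this kind are used for message passing algorithms (Bayati et al., 2015), and the associated polynomials appear in average-case acceleration (Pedregosa and Scieur, 2020). Grouping inputs by the stages that read them is standard for branching programs (Alon and Maass, 1988; Beame et al., 2001), and our induction resembles pointer chasing (Nisan and Wigderson, 1993). Conditionally independent replicas were used for one-pass regression by OpenAI (2026b). The main new ingredient is Lemma 2, which shows that adaptive selection does not help to predict the terms not yet computed. Its proof combines a form of cell sampling (Panigrahy et al., 2010) with a weak Gaussian observation (El Alaoui and Montanari, 2022).

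\csubsection{A Momentum Method That Attains the Bound}

We next ask whether the bound can be reached. Consider first $M$ fixed minibatches of size $n=N/M$, visited cyclically. Let $\dot\mL_{(m)}(\theta)$ be the average of $X_i(X_i^\top\theta-Y_i)$ over the $m$-th minibatch. Set $\wh\theta^{(k)}=\theta^{(0)}$ for $k\le0$, where $\theta^{(0)}$ is a nonrandom initial value. If step $k$ loads the $m$-th minibatch, let
\begin{equation}\label{lag}
\begin{split}
\wh\theta^{(k)}={}&\wh\theta^{(k-1)}+M^{-1}\big(\wh\theta^{(k-1)}-\wh\theta^{(k-M)}\big)\\
&-M^{-1}\Sigma^{-1}\Big\{\dot\mL_{(m)}(\wh\theta^{(k-1)})-1(k>M)\,\dot\mL_{(m)}(\wh\theta^{(k-M)})\Big\}.
\end{split}
\end{equation}
The momentum term is essentially the average velocity over the last epoch. The recursion is related to Finito (Defazio et al., 2014) and to minibatch message passing (Manoel et al., 2017).

\begin{theorem}
{\sc (Attainability)} Under the assumptions of Theorem 1, the constant $M_0$ can be chosen so that the following holds. For any algorithm as in Theorem 1, there is an estimator $\wt\theta$ that is computed alongside it from the same reads. This estimator uses $\Sigma$, an initial value $\theta^{(0)}$ and $O(p\log p)$ additional bits.
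\begin{enumerate}
\item[(a)] If $\theta^{(0)}=\theta_0$, then $P\{|\RE(\wt\theta)-\mE(\mO)|\le\epsilon\}\to1$.
\item[(b)] If the covariates are normal, $J=1$, and $\|\theta^{(0)}-\theta_0\|_\Sigma^2\le B\sigma^2$ for a constant $B$, then $P[\RE(\wt\theta)\le(1+4B/\rho)\{\mE(\mO)+\epsilon\}]\to1$.
\item[(c)] For a fixed number $M\ge M_0$ of fixed minibatches, (a) and (b) hold with $\wt\theta$ equal to the iterate $\wh\theta^{(\lfloor tM\rfloor)}$ of \eqref{lag}.
\end{enumerate}
\end{theorem}

The proof is given in Appendix A.2. Part (a) shows that Theorem 1 cannot be improved for any schedule. Part (b) shows that, for normal covariates and a data-independent schedule, ignorance of $\theta_0$ costs only a factor that does not depend on $t$. In that case, $\mE(\mO)$ determines the best convergence factor per epoch.

\csubsection{Fixed, Shuffled and Random Minibatches}

The comparison of sampling schemes is now a question about subsequences. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and define
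\[
L_F(t)=\max\{l\ge0:U_1+\dots+U_l\le t\},\qquad e_F(t)=E\rho^{L_F(t)}.
\]
Let $\chi>0$ be the solution of $(e^\chi-1)/\chi=1/\rho$.

\begin{theorem}
{\sc (Optimality of Fixed Minibatches)} Every schedule of length at most $tN$ satisfies $\mE(\mO)\ge e_F(t)$. A schedule of length $tN+o(N)$ that repeats one permutation satisfies $\mE(\mO)\to e_F(t)$. Moreover,
\[
\rho^{-1}e^{-\chi(t+1)}\le e_F(t)\le\rho^{-1}e^{-\chi t},\qquad\rho^2<e^{-\chi}<\rho .
\]
\end{theorem}

The proof is in Appendix A.3. By Theorems 1 and 3, no algorithm in our class, adaptive or not, improves on $e_F(t)$ by more than the tolerance $\epsilon$. For comparison, the condition number of the whitened sample covariance matrix tends to $\kappa=(1+\sqrt\rho)^2/(1-\sqrt\rho)^2$. Polyak's full-batch method therefore has the factor $(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2=\rho$ per epoch for the squared error. Since $e^{-\chi}>\rho^2$, no combination of sampling and updating in our class can double its convergence exponent.

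We finally consider the other two schemes. Shuffled minibatches use an independent uniform permutation in each epoch. Random minibatches are independent simple random samples of size $n$.

\begin{theorem}
{\sc (The Cost of Randomizing the Order)} Let $n=o(N)$, and let the schedule have length $tN+o(N)$ for a positive integer $t$. For shuffled and random minibatches respectively, $\mE(\mO)$ converges in probability to
\[
e_S(t)=\Big(e^\rho-\frac{e^\rho-1}{\rho}\Big)^t\qquad\text{and}\qquad e_R(t)=e^{-(1-\rho)t}.
\]
We have $e_F(t)\le e_S(t)<e_R(t)$, and the first inequality is strict for $t\ge2$. As $\rho\to1$, the exponents $\chi$, $-\log e_S(1)$ and $-\log e_R(1)$ are asymptotic to $2(1-\rho)$, $(e-1)(1-\rho)$ and $1-\rho$.
\end{theorem}

The proof is in Appendix A.4. Note that $e^{-(1-\rho)}>\rho$. Thus random minibatches, even with the best update rule, have a worse factor per epoch than the full-batch momentum method.

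\csection{NUMERICAL ILLUSTRATION}

Table 1 lists the factors in Theorems 3 and 4 for four values of $\rho$. They are evaluated from the formulas and involve no simulation. The last column has the ratio $p/N=50/5000$ used in the simulations of Gao et al.\ (2021). At that ratio, the bounds for fixed and shuffled minibatches fall by more than two orders of magnitude per epoch. The bound for random minibatches falls by a factor of less than three. This agrees qualitatively with their finding that the first two schemes come close to OLS while the third stays apart.

\begin{table}[ht]
\centering
\caption{Limiting factor per epoch for the squared error.}
\begin{tabular}{lcccc}
\toprule
&$\rho=0.9$&$\rho=0.5$&$\rho=0.1$&$\rho=0.01$\\
\midrule
Fixed minibatches, $e^{-\chi}$&0.813&0.285&0.027&0.0015\\
Shuffled minibatches, $e_S(1)$&0.838&0.351&0.053&0.0050\\
Full-batch momentum, $\rho$&0.900&0.500&0.100&0.0100\\
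Random minibatches, $e_R(1)$&0.905&0.607&0.407&0.3716\\
\bottomrule
\end{tabular}
\end{table}

\csection{CONCLUDING REMARKS}

For the least squares problems considered here, the value of a reading order to a memory-limited algorithm is determined by the subsequences that it contains. Fixed minibatches contain the most, and a momentum method exploits them fully. Three questions remain open. First, our proof needs $t$ and $J$ to be bounded. It does not cover an algorithm that revises its order after every single observation, so the question of Sharan et al.\ (2019) remains open in that generality. Second, the matching algorithms use $\Sigma$. When $\Sigma$ is unknown and ill conditioned, the lower bound is still valid but need not be sharp. Last, in logistic regression some observations have much more curvature than others, and adaptive selection may well be useful there.

\renewcommand{\theequation}{A.\arabic{equation}}
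\setcounter{equation}{0}

\scsection{APPENDIX A}

Put $\delta=1/\rho$. Let $Z$ be the $N\times p$ matrix with rows $z_i=p^{-1/2}\Sigma^{-1/2}X_i$, and let $y=(\varepsilon_i/\sigma)_{i\le N}$. We use the coordinates $\beta=\sqrt p\,\Sigma^{1/2}(\theta-\theta_0)/\sigma$. Then $\beta_\ols=(Z^\top Z)^{-1}Z^\top y$ and $\RE=(\delta-1)\|\wh\beta-\beta_\ols\|^2/p$. For an index set $S$, we obtain $Z_S$ and $y_S$ by setting the rows outside $S$ to zero, and we write
\[
A_S=Z_S^\top Z_S-(|S|/p)I_p .
\]

We use the following standard facts. The transport inequality holds with the same constant for product laws, and it implies sub-Gaussian concentration of Lipschitz functions (Gozlan and L\'eonard, 2010). The extreme singular values of $Z$ converge to $\sqrt\delta\pm1$. The limiting eigenvalue density of $Z^\top Z$ is $\{4\delta-(x-1-\delta)^2\}_+^{1/2}/(2\pi x)$ (Bai and Silverstein, 2010). Every moment of $\|Z\|$ is bounded. Also, with probability tending to one,
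\begin{equation}\label{rip}
\|Z_SZ^\top e-e\|\le\epsilon_M\|e\|\quad\text{for all }|S|\le N/M\text{ and all }e\text{ supported on }S;
\end{equation}
see Vershynin (2012, Theorems 5.39 and 5.65). Here and below, $\epsilon_M$ denotes constants that do not depend on the algorithm and tend to zero as $M\to\infty$.

One definition is central. A \emph{hint} is a random variable, possibly using extra randomness, whose mutual information with all previously defined variables is $o(p)$. Any discrete variable of entropy $o(p)$ is a hint, and two successive hints together form a hint. A random vector $w$ is \emph{hidden} from a $\sigma$-field $\mF$ if $E(\phi^\top w)=o(p)$ for every hint $h$ and every $\sigma(\mF,h)$-measurable $\phi$ with $\|\phi\|\le\sqrt p$. Since a sign is a hint, we then also have $E|\phi^\top w|=o(p)$.

\scsubsection{Appendix A.1 Proof of Theorem 1}

Fix integers $d$, $b$ and $M$, to be taken large in this order, and suppose that $n\le N/M$. The proof has five steps.

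\textsc{Step 1: Stages and path sums.} Group the steps into $K$ consecutive stages. Each stage lies within one phase and contains at most $N/M$ reads. After the algorithm stops, append $d$ complete passes over the data, again cut into stages of at most $N/M$ reads. The total number of stages is bounded, so we may take it and $K$ to be constant by adding empty stages. Let $S_k$ be the set of indices read in stage $k$. Then $\sum_k|S_k|\le t'N$, where $t'=t+d$.

Let $\Lambda_k(i)=\{j\le k:i\in S_j\}$, and let $\Lambda_\infty(i)$ be its final value. Below, $\Lambda$ and $\Gamma$ range over nonempty sets of at most $b$ stages. Write $\Lambda^+$ for the largest element of $\Lambda$, and $\Lambda^-$ for the second largest, with $\Lambda^-=0$ if $|\Lambda|=1$. Define
\[
C_\Lambda=\{i:\Lambda_{\Lambda^+}(i)=\Lambda\}\subset S_{\Lambda^+},\qquad\pi_\Lambda=|C_\Lambda|/N .
\]
Write $\Gamma\to\Lambda$ if $\Gamma\cap\Lambda=\emptyset$ and $\Lambda^-<\Gamma^+<\Lambda^+$. Starting from $e_\Lambda^{(0)}=1(|\Lambda|=1)\,y_{C_\Lambda}$ and $g_\Lambda^{(0)}=0$, define for $l\ge1$
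\begin{equation}\label{paths}
w_\Lambda^{(l)}=Z^\top e_\Lambda^{(l-1)}-\frac{|C_\Lambda|}{p}\,g_\Lambda^{(l-1)},\qquad
g_\Lambda^{(l)}=\sum_{\Gamma\to\Lambda}w_\Gamma^{(l)},\qquad
e_\Lambda^{(l)}=Z_{C_\Lambda}g_\Lambda^{(l)}.
\end{equation}
In particular, $w_\Lambda^{(l+1)}=A_{C_\Lambda}g_\Lambda^{(l)}$ for $l\ge1$. Only a bounded number of these vectors are nonzero.

Let the transcript $T_k$ consist of the seed, the states at the ends of stages $1,\dots,k$, and all $w_\Lambda^{(l)}$ and $e_\Lambda^{(l)}$ with $\Lambda^+\le k$. As each vector is computed, project it onto a ball of radius $C\sqrt p$ and round its coordinates to multiples of $p^{-3}$. For a large constant $C$, this changes it by $o(\sqrt p)$ in $L^2$. We keep the same notation for the stored vectors. The transcript has three properties. It has entropy $o(p^2)$ given the seed. The set $S_k$ is determined by $T_{k-1}$. Finally, $T_k$ is a function of $T_{k-1}$ and the observations in $S_k$.

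\textsc{Step 2: The path sums are hidden.} Let $\mF_\Lambda$ be generated by $T_{\Lambda^+-1}$ and all observations outside $C_\Lambda$. We claim that
\begin{equation}\label{hidden}
w_\Lambda^{(l)}\text{ and }e_\Lambda^{(l-1)}\text{ are hidden from }\mF_\Lambda,\qquad l\ge1 .
\end{equation}
We use induction on $l$. For $l=1$, only $|\Lambda|=1$ matters. The observations in $C_\Lambda$ have then not been read before, so they have their original product law given $\mF_\Lambda$. A hint changes this law by $o(p)$ in expected relative entropy. By the transport inequality, the conditional mean of $y_{C_\Lambda}$ then has expected squared norm $o(p)$. If we also condition on $y$, the conditional mean of $Z_{C_\Lambda}$ has expected squared Frobenius norm $o(1)$. These two facts give \eqref{hidden} for $l=1$.

Assume \eqref{hidden} at level $l$, and fix $\Gamma\to\Lambda$. It suffices to show that $A_{C_\Lambda}w$ and $Z_{C_\Lambda}w$ are hidden from $\mF_\Lambda$, where $w=w_\Gamma^{(l)}$. Put $j=\Gamma^+$, $k=\Lambda^+$ and $\Lambda^\circ=\Lambda\setminus\{k\}\subset\{1,\dots,j-1\}$. Define
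\[
V=\{i:\Lambda_j(i)=\Lambda^\circ\},\qquad V'=\Big(\bigcup_{m\in\Lambda^\circ}S_m\Big)\setminus V .
\]
Both sets are determined by $T_{j-1}$. Let $\mP$ be generated by $T_{j-1}$, $y_V$ and the observations in $V'$. Let $\omega$ consist of the observations outside $V\cup V'$.

We check the assumptions of Lemma 2. Given the seed, a value of $T_{j-1}$ imposes one constraint on the observations of each stage $m<j$. If $m\in\Lambda^\circ$, then $S_m\subset V\cup V'$. Otherwise $S_m\cap V=\emptyset$. Hence $Z_V$ and $\omega$ are independent given $\mP$. By the chain rule, the expected relative entropy of $Z_V$ given $\mP$, with respect to its product law, is at most the entropy of the transcript. This is $o(p^2)$. Since $j\in\Gamma$ and $\Gamma\cap\Lambda=\emptyset$, the set $C_\Gamma$ is disjoint from $V\cup V'$. Therefore $w$ is $\sigma(\mP,\omega)$-measurable and $\sigma(\mP,Z_V)\subset\mF_\Gamma$. By the induction hypothesis, $w$ is hidden from $\sigma(\mP,Z_V)$.

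Now let $U_r=V\setminus(S_{j+1}\cup\dots\cup S_{j+r})$ for $0\le r<k-j$, and let $U_{k-j}=U_{k-j-1}\cap S_k=C_\Lambda$. For $r<k-j$, the $\sigma$-field $\mG_r$ of Lemma 2 determines $T_{j+r}$, and hence $U_{r+1}$. Also $\mG_{k-j}\supset\mF_\Lambda$. Lemma 2 therefore completes the induction.

\textsc{Step 3: The sizes of the path sums.} Let $\Gamma\ne\Lambda$ and $\Gamma^+\le\Lambda^+$. Either $\Gamma^+<\Lambda^+$, or $C_\Gamma$ and $C_\Lambda$ are disjoint parts of one stage. In both cases, the vectors indexed by $\Gamma$ are $\mF_\Lambda$-measurable. By \eqref{hidden},
\begin{equation}\label{orth}
w_\Gamma^{(l)\top}w_\Lambda^{(l')}=o_p(p),\qquad e_\Gamma^{(l)\top}e_\Lambda^{(l')}=o_p(p)\qquad(\Gamma\ne\Lambda).
\end{equation}
Define $q_\Lambda^{(1)}=1(|\Lambda|=1)\pi_\Lambda$ and $q_\Lambda^{(l+1)}=\pi_\Lambda\sum_{\Gamma\to\Lambda}q_\Gamma^{(l)}$. For fixed numbers $c_1,\dots,c_m$, we claim that
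\begin{equation}\label{gram}
\Big\|\sum_{l\le m}c_lw_\Lambda^{(l)}\Big\|^2=(1\pm\epsilon_M)^m\,p\sum_{l\le m}c_l^2\delta^lq_\Lambda^{(l)}+o_p(p),
\end{equation}
and that the same holds with $e_\Lambda^{(l-1)}$ in place of $w_\Lambda^{(l)}$. The sign $\pm$ indicates upper and lower bounds.

To see this, put $\bar e=\sum c_le_\Lambda^{(l-1)}$ and $\bar g=\sum c_lg_\Lambda^{(l-1)}$. By \eqref{hidden}, $\bar g^\top A_{C_\Lambda}\bar g=o_p(p)$. If $|\Lambda|=1$, the observations in $C_\Lambda$ are new, so $\|y_{C_\Lambda}\|^2=|C_\Lambda|+o_p(p)$ and $y^\top Z_{C_\Lambda}\bar g=o_p(p)$. Thus
\[
\|\bar e\|^2=\delta\pi_\Lambda\big\{c_1^2\,p\,1(|\Lambda|=1)+\|\bar g\|^2\big\}+o_p(p).
\]
In particular, $\delta\pi_\Lambda\|\bar g\|\le(\delta/M)^{1/2}\|\bar e\|+o_p(\sqrt p)$. By \eqref{rip} and \eqref{paths}, the left side of \eqref{gram} is then $(1\pm\epsilon_M)\|\bar e\|^2+o_p(p)$. Expanding $\|\bar g\|^2$ by \eqref{orth} proves both claims by induction on $m$.

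Given the schedule, $q_\Lambda^{(l)}$ is the probability that the random indices $i_1,\dots,i_l$ admit a chain $\Gamma_1\to\dots\to\Gamma_l=\Lambda$ with $|\Gamma_1|=1$ and $i_m\in C_{\Gamma_m}$ for all $m$. Indeed, there is at most one chain of length $l$. The stage $\Gamma_1^+$ must be the first containing $i_1$, and $\Gamma_{m+1}^+$ must be the first stage after $\Gamma_m^+$ containing $i_{m+1}$. In particular, $\sum_\Lambda q_\Lambda^{(l)}\le1$.

Call an index \emph{light} if it lies in at most $b$ stages. At most $t'N/b$ indices are not light. Two random indices share a stage with probability at most $\sum_k(|S_k|/N)^2\le t'/M$. Suppose that $l\le d$, that $i_1,\dots,i_l$ are light, and that no two of them share a stage. Then a chain exists, because of the appended passes. It ends by stage $K$ exactly when $L\ge l$. Hence, for $l\le d$ and with $\epsilon'=dt'/b+d^2t'/M$,
\begin{equation}\label{count}
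1-\epsilon'\le\sum_\Lambda q_\Lambda^{(l)}\le1,\qquad
\Big|\sum_{\Lambda^+>K}q_\Lambda^{(l)}-P(L<l\mid\mO)\Big|\le\epsilon'.
\end{equation}

\textsc{Step 4: The totals do not depend on the schedule.} Define $u^{(0)}=y$, $v^{(0)}=0$ and
\[
v^{(l+1)}=Z^\top u^{(l)}-\delta v^{(l)},\qquad u^{(l+1)}=Zv^{(l+1)}-u^{(l)} .
\]
For $l\ge1$, these relations give
\begin{equation}\label{three}
Z^\top Zv^{(l)}=v^{(l+1)}+(1+\delta)v^{(l)}+\delta v^{(l-1)} .
\end{equation}
Thus $v^{(l)}=P_{l-1}(Z^\top Z)Z^\top y$, where the $P_l$ are the monic orthogonal polynomials of the semicircle law with mean $1+\delta$ and variance $\delta$. The limiting eigenvalue density multiplied by $x$ is $\delta$ times the density of this law. Concentration of quadratic forms in $y$ therefore gives $v^{(l)\top}v^{(m)}/p\to_p\delta^l1(l=m)$ for $l,m\ge1$. Expanding $\|Zv^{(l)}-u^{(l-1)}\|^2$ and using induction, we also get $\|u^{(l)}\|^2/p\to_p\delta^{l+1}$.

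With $d$ fixed, call a vector \emph{small} if its norm is at most $\{r_{b,M}+o_p(1)\}\sqrt p$. Here $r_{b,M}$ must not depend on the algorithm and must satisfy $\lim_b\limsup_Mr_{b,M}=0$. Let $\wt v^{(l)}=\sum_\Lambda w_\Lambda^{(l)}$ and $\wt u^{(l)}=\sum_\Lambda e_\Lambda^{(l)}$. We claim that
\begin{equation}\label{totals}
\wt v^{(l)}-v^{(l)}\text{ is small for }1\le l\le d,\qquad\wt u^{(l)}-u^{(l)}\text{ is small for }0\le l<d .
\end{equation}
Apart from rounding, $\wt u^{(0)}=y$ and $\wt v^{(1)}=Z^\top y$. Let $1\le l<d$, and assume the claim for $\wt u^{(l-1)}$ and $\wt v^{(l)}$.

We first treat $\wt u^{(l)}$ on the light indices. By induction on $l$ in \eqref{paths}, $w_\Gamma^{(l)}=0$ if $\Gamma^+$ comes after the $l$-th appended pass. Hence every index is read again after each nonzero $w_\Gamma^{(l)}$ is formed. For a light index $i$, it follows that
\[
\wt u_i^{(l)}=\sum_{\Gamma\cap\Lambda_\infty(i)=\emptyset}z_i^\top w_\Gamma^{(l)}
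=z_i^\top\wt v^{(l)}-\sum_{\emptyset\ne G\subset\Lambda_\infty(i)}(-1)^{|G|+1}z_i^\top\sum_{\Gamma\supset G}w_\Gamma^{(l)},
\]
where the second equality is inclusion and exclusion. Put $S_G=\bigcap_{k\in G}S_k$ and $f_G=\sum_{\Gamma\supset G}e_\Gamma^{(l-1)}$. The vector $f_G$ is supported on $S_G$. By Step 3, $\|g_\Gamma^{(l-1)}\|\le C\sqrt p$ with probability tending to one, where $C$ does not depend on $b$ or on large $M$. So \eqref{rip} and \eqref{paths} give
\[
\Big\|Z_{S_G}\sum_{\Gamma\supset G}w_\Gamma^{(l)}-f_G\Big\|\le\epsilon_M\|f_G\|+C\sqrt p\sum_{\Gamma\supset G}\pi_\Gamma+o_p(\sqrt p).
\]
Each index belongs to at most $b$ sets $C_\Gamma$, and each $\Gamma$ has at most $2^b$ subsets. Therefore $\sum_{\Gamma\supset G}\pi_\Gamma\le b/M$ and $\sum_G\sum_{\Gamma\supset G}\pi_\Gamma\le2^bb$. Step 3 also gives $\sum_G\|f_G\|^2\le C2^bp+o_p(p)$. Each light index involves at most $2^b$ sets $G$. Replacing $z_i^\top\sum_{\Gamma\supset G}w_\Gamma^{(l)}$ by $(f_G)_i$ thus causes a total squared error of at most $C4^b(\epsilon_M^2+b^2/M)p+o_p(p)$.

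If $(e_\Gamma^{(l-1)})_i\ne0$, then $\Gamma\subset\Lambda_\infty(i)$. The alternating sum of the $(f_G)_i$ therefore equals $\wt u_i^{(l-1)}$. We conclude that $\wt u^{(l)}-Z\wt v^{(l)}+\wt u^{(l-1)}$ is small on the light indices. Hence so is $\wt u^{(l)}-u^{(l)}$.

We turn to the other indices. The vector $u^{(l)}$ is a fixed polynomial in $ZZ^\top$ applied to $y$. Condition on $Z$ with $\|Z\|\le2\sqrt\delta$. The coordinates of $u^{(l)}$ then have bounded fourth moments. For $c>0$, the quantity $\{\sum_i(|u_i^{(l)}|-c)_+^2\}^{1/2}$ is Lipschitz in $y$, so it is at most $C\sqrt p/c+o_p(\sqrt p)$. Taking $c=b^{1/4}$ shows that $u^{(l)}$ is small simultaneously on all sets of at most $t'N/b$ indices. Thus the light coordinates of $u^{(l)}$, and hence those of $\wt u^{(l)}$, carry almost all of the squared norm $\delta^{l+1}p$. On the other hand, Step 3 gives $\|\wt u^{(l)}\|^2\le(1+\epsilon_M)^{l+1}\delta^{l+1}p+o_p(p)$. So $\wt u^{(l)}$ is small on the other indices, and the claim holds for $\wt u^{(l)}$.

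Finally, put $\tau_\Gamma=\sum_{\Lambda:\Gamma\to\Lambda}\pi_\Lambda$. The sets $C_\Lambda$ in this sum are disjoint, so $\tau_\Gamma\le1$. Summing \eqref{paths} gives
\[
\wt v^{(l+1)}=Z^\top\wt u^{(l)}-\delta\wt v^{(l)}+\delta\sum_\Gamma(1-\tau_\Gamma)w_\Gamma^{(l)}+o_p(\sqrt p).
\]
The last sum is small by \eqref{orth}--\eqref{count}, because
\[
\sum_\Gamma(1-\tau_\Gamma)^2q_\Gamma^{(l)}\le\sum_\Gamma q_\Gamma^{(l)}-\sum_\Lambda q_\Lambda^{(l+1)}\le\epsilon' .
\]
This proves \eqref{totals}.

\textsc{Step 5: Conclusion.} Let $a_l=(-1)^{l-1}\rho^l$. By \eqref{three},
\[
Z^\top Z\sum_{l=1}^da_lv^{(l)}-Z^\top y=a_d\big(v^{(d)}+v^{(d+1)}\big).
\]
Hence $\|\beta_\ols-\sum_{l\le d}a_lv^{(l)}\|\le\{C\rho^{d/2}+o_p(1)\}\sqrt p$, where $C$ depends only on $\rho$. Define
\[
\beta_-=\sum_{l\le d}a_l\sum_{\Lambda^+\le K}w_\Lambda^{(l)},\qquad
\beta_+=\sum_{l\le d}a_l\sum_{\Lambda^+>K}w_\Lambda^{(l)} .
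\]
Note that $\sum_{l\ge1}\rho^lP(L<l\mid\mO)=\mE(\mO)/(\delta-1)$. Given $\epsilon_0>0$, choose $d$, then $b$, then $M$ sufficiently large. By \eqref{orth}--\eqref{count} and \eqref{totals}, with probability tending to one,
\begin{equation}\label{final}
\|\beta_\ols-\beta_--\beta_+\|\le\epsilon_0\sqrt p,\qquad
\big|(\delta-1)\|\beta_+\|^2/p-\mE(\mO)\big|\le\epsilon_0 .
\end{equation}
These choices do not depend on the algorithm. The vector $\wh\beta-\beta_-$ is a function of $T_K$. By \eqref{hidden}, the component of $\beta_+$ in its direction is $o_p(\sqrt p)$. Therefore $\|\wh\beta-\beta_--\beta_+\|\ge\|\beta_+\|-o_p(\sqrt p)$. Together with \eqref{final} for small $\epsilon_0$, this proves the theorem. \qed

\scsubsection{Appendix A.2 Proof of Theorem 2}

\noindent\textbf{Proof of (a).} Center the coordinates at $\theta^{(0)}$, and let $\wt\theta$ correspond to $\beta_-$. The vectors \eqref{paths} with $\Lambda^+\le K$ can be accumulated one observation at a time. This requires the sets $\Lambda_k(i)$ and a bounded number of vectors at polynomial precision, which take $O(p\log p)$ bits. If $\theta^{(0)}=\theta_0$, the claim follows from \eqref{final}.

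\noindent\textbf{Proof of (b).} The normalized response is now $y+Z\beta_0$, where $\|\beta_0\|^2\le Bp$. Condition on the schedule, which is independent of the data. Apart from rounding, the error is $\Xi(y+Z\beta_0)$, for a matrix $\Xi=\Xi(Z)$ with $\|\Xi\|=O_p(1)$. For every orthogonal matrix $O$, we have $\Xi(ZO)=O^\top\Xi(Z)$. As $Z$ is normal, we may take the direction of $\beta_0$ to be uniform and independent of $(Z,y)$. Concentration of quadratic forms then gives
\[
\|\Xi(y+Z\beta_0)\|^2=\|\Xi\|_F^2+p^{-1}\|\beta_0\|^2\|\Xi Z\|_F^2+o_p(p)\le(1+B\|Z\|^2)\|\Xi y\|^2+o_p(p).
\]
Since $\|Z\|^2\to_p(1+\sqrt\delta)^2<4/\rho$, the claim follows from (a) with $\epsilon/2$ in place of $\epsilon$.

\noindent\textbf{Proof of (c).} Take the minibatches as stages, and take $b\ge t+1$. Each stage $k\le K$ has exactly one nonempty set $C_\Lambda$, namely $S_k$. Write $w_k^{(l)}$ for its vectors. The stages $j$ that feed into it are those with $(k-M)_+<j<k$. Hence $\Delta_k=\sum_{l\ge1}a_lw_k^{(l)}$ satisfies
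\[
\Delta_k=\rho\,1(k\le M)Z_{S_k}^\top y-\rho A_{S_k}\sum_{(k-M)_+<j<k}\Delta_j .
\]
With $p/N$ in place of its limit $\rho$, this is the recursion for the increments of \eqref{lag} in normalized coordinates. The final iterate thus differs from $\beta_-$ by the levels $d<l\le K$, up to $o_p(\sqrt p)$. By \eqref{orth} and \eqref{gram}, these levels have total norm at most $\sqrt p\sum_{l>d}\{(1+\epsilon_M)\rho\}^{l/2}+o_p(\sqrt p)$. This is negligible for large $d$ and $M$, so the proofs of (a) and (b) apply. \qed

\scsubsection{Appendix A.3 Proof of Theorem 3}

Match $i_1,i_2,\dots$ greedily to their earliest possible positions in $\mO$. The number of indices matched is $L$. The $\lfloor xN\rfloor$ positions following any match contain at most $xN$ distinct indices. Given the earlier matches, the waiting time to the next match, divided by $N$, is therefore stochastically at least uniform on $(0,1)$. Thus $L$ is stochastically at most $L_F(t)$, and $\mE(\mO)\ge e_F(t)$. If one permutation is repeated indefinitely, the waiting times are independent and uniform on $\{1,\dots,N\}$. This gives the stated convergence.

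By the definition of $\chi$, the sequence $\rho^l\exp\{\chi(U_1+\dots+U_l)\}$ is a martingale with mean one. It is bounded up to the stopping time $L_F(t)+1$, at which the sum lies in $(t,t+1]$. Optional stopping gives $\rho e^{\chi t}e_F(t)\le1\le\rho e^{\chi(t+1)}e_F(t)$. The last claim follows from $e^{\chi/2}<(e^\chi-1)/\chi<e^\chi$. \qed

\scsubsection{Appendix A.4 Proof of Theorem 4}

Divide positions in the schedule by $N$. The reading times of any fixed number of random indices converge jointly to independent point processes. For random minibatches, these are Poisson processes of rate one. For shuffled minibatches, each has one independent uniform point per epoch. Applying this to two independent index sequences shows that the first two moments of $P(L\ge l\mid\mO)$ converge to a constant and its square. So it suffices to find the limiting unconditional law of $L$.

For random minibatches, the waiting times are independent standard exponentials. Hence $L$ is Poisson with mean $t$, which gives $e_R(t)$. For shuffled minibatches, the first unmatched index receives a new uniform position in each epoch. The numbers matched in different epochs are thus independent. Each is at least $l$ with probability $1/l!$, and so has generating function
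\[
\sum_{l\ge1}\rho^l\Big\{\frac1{l!}-\frac1{(l+1)!}\Big\}=e^\rho-\frac{e^\rho-1}{\rho}.
\]
This gives $e_S(t)$.

The stochastic ordering in Appendix A.3 yields $e_F(t)\le e_S(t)$. The probability that $L=t$ is $1/(t+1)!$ for fixed minibatches and $2^{-t}$ for shuffled ones. The two laws thus differ when $t\ge2$, and the inequality is strict. Next, $e^{-\rho}e_S(1)=1-(1-e^{-\rho})/\rho$ increases strictly to $1/e$ at $\rho=1$. Hence $e_S(t)<e_R(t)$. Taylor expansion at $\rho=1$ gives the three exponents. \qed

\scsection{APPENDIX B}

Let $\mP$ be a $\sigma$-field, $V$ a $\mP$-measurable index set, and $\omega$ a random element. For a nonrandom set $S$, let $\gamma_S$ be the law of $Z_S$. Define
\[
H=E\,\KL\big(\mathrm{law}(Z_V\mid\mP)\,\big\|\,\gamma_V\big),
\]
and let $\mI$ be the mutual information between $Z_V$ and $\omega$ given $\mP$. The chain rule gives two rules that we use repeatedly.
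\begin{enumerate}
\item[(R1)] Adding a hint to $\mP$ increases $H$ and $\mI$ by at most $o(p)$.
\item[(R2)] Adding a discrete $\sigma(\mP,Z_V)$-measurable variable to $\mP$ increases $H$ by at most its entropy, and does not increase $\mI$.
\end{enumerate}
To \emph{round} a vector of norm $O(\sqrt p)$ means to round its coordinates to multiples of $p^{-3}$. The result has entropy $O(p\log p)$.

\begin{lemma}
Let $w,\phi\in\mR^p$ and $a\in\mR^N$ be $\sigma(\mP,\omega)$-measurable, with norms at most $C\sqrt p$. For $1\le\ell\le p$, let $D$ be the expected sum of the $\ell$ largest eigenvalues of $E(ww^\top\mid\mP,Z_V)$. Then, for a constant $C'$,
\[
|E(\phi^\top A_Vw)|+|E(a^\top Z_Vw)|\le C'\{p\,(H/\ell+\mI+D)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_\ell$ be conditionally independent copies of $\omega$ given $(\mP,Z_V)$, with associated vectors $(w_j,\phi_j,a_j)$. Put $\mathcal R=\sigma(\mP,\omega_1,\dots,\omega_\ell)$. Mutual information is subadditive over conditionally independent copies. The law of $Z_V$ given $\mathcal R$ thus has expected relative entropy at most $H+\ell\mI$ with respect to $\gamma_V$. By the transport inequality, there is a matrix $Z^\circ$ whose law given $\mathcal R$ is $\gamma_V$, and
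\[
E\|Z_V-Z^\circ\|_F^2\le c_0(H+\ell\mI)/p .
\]

Let $\bar w_j$ be the part of $w_j$ orthogonal to $w_1,\dots,w_{j-1}$. Given $(\mP,Z_V)$, the span of these earlier vectors is independent of $w_j$. Hence $E\|w_j-\bar w_j\|^2\le D$, and replacing $w_j$ by $\bar w_j$ changes either expectation by $O(\sqrt{pD})$.

Put $F=Z_V^\top Z_V-Z^{\circ\top}Z^\circ$. Since $E(Z^{\circ\top}Z^\circ\mid\mathcal R)=(|V|/p)I_p$, we have $E(\phi_j^\top A_V\bar w_j)=E(\phi_j^\top F\bar w_j)$. The $\bar w_j$ are orthogonal, so
\[
\sum_{j\le\ell}|\phi_j^\top F\bar w_j|\le C^2p\sqrt\ell\,\|F\|_F\le C^2p\sqrt\ell\,(\|Z_V\|+\|Z^\circ\|)\,\|Z_V-Z^\circ\|_F .
\]
Take expectations, apply the Cauchy--Schwarz inequality, and divide by $\ell$. This bounds the first term. The second is bounded in the same way with $F=Z_V-Z^\circ$, because $E(Z^\circ\mid\mathcal R)=0$.
\end{proof}

In the next lemma, an observer who knows $w$ inspects rows of $Z_V$ in several adaptive rounds. The set $U_r$ contains the rows not yet inspected after round $r$.

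\begin{lemma}
Suppose that $H=o(p^2)$ and $\mI=o(p)$. Let $w$ be $\sigma(\mP,\omega)$-measurable, with $\|w\|\le C\sqrt p$, and hidden from $\sigma(\mP,Z_V)$. Put $U_0=V$ and $\mG_0=\sigma(\mP,\omega)$. For $r\ge0$, let $U_{r+1}\subset U_r$ be $\mG_r$-measurable, and put $\mG_{r+1}=\sigma(\mG_r,Z_{U_r\setminus U_{r+1}})$. Then, for each fixed $r$, the vectors $A_{U_r}w$ and $Z_{U_r}w$ are hidden from $\mG_r$.
\end{lemma}

\begin{proof}
We use induction on $r$, over all choices of $\mP$ that satisfy the assumptions. By (R1), the assumptions persist when a hint is added to $\mP$. Writing $U=U_r$, it therefore suffices to prove that
\begin{equation}\label{goal}
E(\phi^\top A_Uw)=o(p),\qquad E(a^\top Z_Uw)=o(p)
\end{equation}
for $\mG_r$-measurable $\phi$ and $a$ of norm at most $\sqrt p$. Put $\ell=\lceil(H+\mI+p\log p)^{1/2}\rceil$, so that $\ell=o(p)$.

Let $r=0$. Round to integers the coordinates of $w$ along the top $\ell$ eigenvectors of $E(ww^\top\mid\mP,Z_V)$. The result takes $e^{o(p)}$ values, so it is a hint. It determines the projection of $w$ on these eigenvectors to within $\sqrt\ell$. Since $w$ is hidden, $D=o(p)$, and Lemma 1 gives \eqref{goal}. Now let $r\ge1$, and put $\zeta=Z_Uw$.

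\textsc{Step 1: The vector $\zeta$ is hidden from $\sigma(\mP,Z_V)$.} Let $h$ be a hint, and let $\alpha$ be a $\sigma(\mP,Z_V,h)$-measurable vector of norm $O(\sqrt p)$. We may assume that $\alpha$ is rounded. By (R1) and (R2), the assumptions hold for $\mP'=\sigma(\mP,h,\alpha)$. The restriction $\alpha_U$ is measurable with respect to $\sigma(\mP',\mG_{r-1})$. The induction hypothesis for $\mP'$ thus gives
\[
E(\alpha^\top\zeta)=E(\alpha_U^\top Z_{U_{r-1}}w)=o(p),
\]
as required. We also record that
\begin{equation}\label{ui}
\lim_{c\to\infty}\limsup_{p\to\infty}p^{-1}E\sum_i\zeta_i^2\,1(|\zeta_i|>c)=0 .
\end{equation}
Indeed, let $c_p\to\infty$. The event $\|Z\|>2\sqrt\delta$ contributes $o(p)$ to the expectation. Off this event, round the numbers $\zeta_i1(|\zeta_i|>c_p)$ to integers. The resulting vector has $\ell_1$ norm $O(p/c_p)$, so it takes $e^{o(p)}$ values and is itself a hint. Its expected inner product with $\zeta$ is therefore $o(p)$, which proves \eqref{ui}.

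\textsc{Step 2: Thinning.} Put $\lambda_0=(\ell/p)^{1/2}$ and $\eta=(\lambda_0^{1/2}+\mI/p)^{1/4}$. Both tend to zero, and $\eta N\to\infty$. Form a set $R$ by keeping each element of $U$ independently with probability $\eta$. Let $\xi=\sqrt\lambda\,w+G$, where $G$ is an independent standard normal vector and $0\le\lambda\le\lambda_0$. The entropy of $R$ is $o(p)$, and the information in $\xi$ is at most $\lambda_0C^2p/2$. Thus $(R,\xi)$ is a hint.

Let $\mathcal H=\sigma(\mP,Z_V,R,\xi)$ and $m=E(w\mid\mathcal H)$. Since $w$ is hidden, $E\|m\|^2=o(p)$. We use the Gaussian channel identity
\[
\frac{d}{d\lambda}E\tr\Cov(w\mid\mathcal H)=-E\|\Cov(w\mid\mathcal H)\|_F^2
\]
(Payar\'o and Palomar, 2009). It lets us choose $\lambda$ so that $E\|\Cov(w\mid\mathcal H)\|_F^2\le C^2p/\lambda_0$. The expected sum of the top $\ell$ eigenvalues of this covariance is then at most $Cp\lambda_0^{1/2}$.

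For a nonrandom set $S$, one can decide whether $S\subset U$ without looking at $Z_S$. One simply repeats the rounds and stops if a row in $S$ is requested. If none is requested, this also determines $U$, $\phi$ and $a$. So the conditional probability of $R=S$ given $(\mP,\xi,\omega,Z_V)$ does not depend on $Z_S$.

Consider now two reference laws under which $Z_V$ and $\omega$ are independent given $(\mP,\xi)$, and $R$ is generated by the same rule. In the first, both keep their conditional marginals. In the second, the marginal of $Z_V$ is replaced by $\gamma_V$. The relative entropies of the true law with respect to these are at most $\mI$ and $H+\mI$. Condition further on $(R,Z_{V\setminus R})$. By the preceding paragraph, $Z_R$ and $\omega$ remain independent under both reference laws, and $Z_R$ has law $\gamma_R$ under the second. By the chain rule, the quantities $\mI$ and $H$ for the set $R$ and the $\sigma$-field $\sigma(\mP,\xi,R,Z_{V\setminus R})$ are therefore at most $\mI$ and $H+\mI$.

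Add the rounded version of $m$ to this $\sigma$-field, using (R2). Then apply Lemma 1 to the set $R$ and the vector $w-m$, with $m$ rounded. The rounding error is negligible, and we obtain
\begin{equation}\label{thin}
|E\{\phi^\top A_R(w-m)\}|+|E\{a^\top Z_R(w-m)\}|=O\big[\{p(\ell+\mI+p\lambda_0^{1/2})\}^{1/2}\big]=O(\eta^2p).
\end{equation}

\textsc{Step 3: We have $E\|Z_Rm\|^2=o(\eta p)$.} Write $\alpha_i(R)=E(\zeta_i\mid\mathcal H)$, displaying only the dependence on $R$, and fix a version defined for every set. Then $\|Z_Rm\|^2=\sum_{i\in R}\alpha_i(R)^2$. Let $[x]_c$ be the truncation of $x$ to $[-c,c]$. We have $x^2=x[x]_c+|x|(|x|-c)_+$, and the last function is convex. By Jensen's inequality,
\[
E\|Z_Rm\|^2\le E\sum_{i\in R}[\alpha_i(R)]_c\,\zeta_i+\eta E\sum_i\zeta_i^2\,1(|\zeta_i|>c).
\]
The elements of $U$ are kept independently, and $\zeta$ vanishes outside $U$. The first term therefore equals
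\[
\eta E\sum_{i\in V}[\alpha_i(R\cup\{i\})]_c\,\zeta_i .
\]
The coefficients in this sum form an $\mathcal H$-measurable vector of norm at most $c\sqrt N$. Since $(R,\xi)$ is a hint, Step 1 shows that the term is $o(\eta p)$ for fixed $c$. Letting $c\to\infty$ and using \eqref{ui} proves the claim.

\textsc{Step 4: Conclusion.} Averaging over the thinning gives $E(\phi^\top A_Rw)=\eta E(\phi^\top A_Uw)$ and $E(a^\top Z_Rw)=\eta E(a^\top Z_Uw)$. It also gives $E\|Z_R\phi\|^2=O(\eta p)$, $E\|a_R\|^2\le\eta p$ and $E|R|^2=O(\eta^2p^2)$. By Step 3 and $E\|m\|^2=o(p)$, the Cauchy--Schwarz inequality shows that $E(\phi^\top A_Rm)$ and $E(a^\top Z_Rm)$ are $o(\eta p)$. Adding \eqref{thin} and dividing by $\eta$ proves \eqref{goal}.
\end{proof}

\scsection{REFERENCES}
\begingroup\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Alon, N. and Maass, W. (1988). Meanders and their applications in lower bounds arguments. \emph{Journal of Computer and System Sciences}, 37.
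\item Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition.
\item Bayati, M., Lelarge, M., and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. \emph{Annals of Applied Probability}, 25.
\item Beame, P., Jayram, T. S., and Saks, M. (2001). Time-space tradeoffs for branching programs. \emph{Journal of Computer and System Sciences}, 63.
\item Bollapragada, R., Chen, T., and Ward, R. (2022). On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.
\item Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. arXiv:2002.12903.
\item Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.
\item Defazio, A., Domke, J., and Caetano, T. (2014). Finito: A faster, permutable incremental gradient method for big data problems. In \emph{ICML}.
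\item El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68.
\item Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021). An asymptotic analysis of minibatch-based momentum methods for linear regression models. arXiv:2111.01507.
\item Garg, S. and Derezi\'nski, M. (2026). Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.
\item Gozlan, N. and L\'eonard, C. (2010). Transport inequalities. A survey. \emph{Markov Processes and Related Fields}, 16.
\item Katharopoulos, A. and Fleuret, F. (2018). Not all samples are created equal: Deep learning with importance sampling. In \emph{ICML}.
\item Lu, Y., Guo, W., and De Sa, C. (2022). GraB: Finding provably better data permutations than random reshuffling. In \emph{NeurIPS}.
\item Lyu, X., Tal, A., Wu, H., and Yang, J. (2023). Tight time-space lower bounds for constant-pass learning. arXiv:2310.08070.
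\item Manoel, A., Krzakala, F., Tramel, E. W., and Zdeborov\'a, L. (2017). Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
\item Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22.
\item OpenAI (2026a). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
\item OpenAI (2026b). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.
\item Panigrahy, R., Talwar, K., and Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}.
\item Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory}, 55.
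\item Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. In \emph{ICML}.
\item Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4.
\item Safran, I. and Shamir, O. (2020). How good is SGD with random shuffling? In \emph{COLT}.
\item Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.
\item Shaw, L. and Whalley, P. A. (2025). Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.
\item Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}.
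\end{list}
\endgroup

\end{document}
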